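\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bp}{\mathbf p}
\newcommand{\bx}{\mathbf x}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\NI}{\mathrm{NI}}
\newcommand{\Vcr}{V_{\mathrm{cr}}}

\title[Parallel Server Systems with Routing Errors]{Instability of Parallel Server Systems with Routing Errors: A Proof by Flow Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A dispatcher that often misses the shortest queue can destabilize a parallel-server system whose traffic intensity $\rho$ is below $1$, even if it never overlooks an idle server. Suppose that arrivals are Poisson, that the $s\ge2$ servers are identical and exponential, and that a job finding no idle server joins the second-shortest queue with probability $p$ and the shortest otherwise. Moyal and Perry showed that stability then requires $\rho<\Vcr(p)\wedge1$, for an explicit critical value $\Vcr(p)$. We prove their theorem in a few lines, by equating the stationary rates of increase and decrease of two quantities: the total number of jobs and the minimum queue length. We also show that their condition is sufficient for this policy. For Poisson arrivals and i.i.d.\ service times of finite variance, the same condition characterizes stability (finite mean regeneration time) of the workload-based version of the policy.
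\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider $s\ge2$ exponential servers of rate $\mu$, each with a queue of its own, and a Poisson stream of jobs of rate $\lambda$. Every job is assigned to a queue when it arrives and stays there until it is served. We choose the time unit so that $\mu=1$; the traffic intensity is then $\rho=\lambda/s$. Both the join-the-shortest-queue (JSQ) policy and uniformly random routing are stable for all $\rho<1$.

Moyal and Perry \cite{MP} asked what happens when JSQ is executed with errors. Under their policy J2SQ$^\NI(p)$, a job goes to an idle server if there is one. Failing that, it goes to the second-shortest queue with probability $p$ and to the shortest with probability $1-p$. Their main result \cite[Theorem 2]{MP} is that stability requires $\rho<\Vcr(p)\wedge 1$, where
\begin{equation}\label{eq:Vcr}
\Vcr(p):=\frac{s-1}{2s}\left(1+\sqrt{1+\frac4{p(s-1)}}\right),\qquad \Vcr(0):=\infty .
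\end{equation}
This critical value is less than $1$ when $p>1-1/s$.

\subsection{Motivation and Goals}
Our goal is a proof of this theorem that uses only the balance equations of a Markov chain. Suppose that the system is stable, and let $b$ be the stationary probability that all servers are busy. Jobs leave as fast as they arrive, and the system is sometimes empty, so
\[
\lambda<s-1+b .
\]
The minimum queue length falls as often as it rises. It falls whenever the shortest queue loses a job, and can rise only when that queue gains one, so
\[
b\le\lambda(1-pb).
\]
Eliminating $b$ gives $\rho<\Vcr(p)$. Sections \ref{sec:flow} and \ref{sec:proof} contain this argument in full.

The argument does not depend on where the misrouted jobs go, so it applies to every allocation vector. The bound behind the second inequality also yields a converse for J2SQ$^\NI(p)$, and it carries over to the workload-based version of that policy. These additions are not used in the proof of the main theorem.

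\subsection{Background: The Splitting Argument}
The proof in \cite{MP}, which is the only earlier one known to us, follows the system through periods in which it splits into one ``front'' server with a short queue and $s-1$ ``back'' servers with long queues. The front queue is identified with a birth-and-death process, whose stationary law is computed. Exponential ergodicity and the PASTA property show that, after a long enough time, the overflow to the back servers has rate within $\epsilon$ of $p\lambda^2/(1+p\lambda)$. A regeneration argument then shows that some split period never ends if this rate exceeds $s-1$.

None of these steps is needed here. The minimum queue length satisfies one-sided rate bounds in \emph{every} state, ties included, so we never have to decide whether the system has split. Since there is no error $\epsilon$ to absorb, the boundary case $\rho=\Vcr(p)$ needs no separate treatment.

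\subsection{Notation}
We write $\mathcal R(\bx)$ for the nondecreasing rearrangement of $\bx\in\mathbb R_+^s$, $\mathbf e_i$ for the $i$th coordinate vector, and $a\wedge c$ for $\min(a,c)$. For an ordered vector $\bx$, let $n^+(\bx)$ be its number of positive coordinates, and let
\[
N(\bx):=\sum_{i=1}^s x_i,\qquad M(\bx):=x_1=\min_i x_i,\qquad \chi(\bx):=\mathbf 1\{x_1>0\}.
\]

\subsection{Organization}
Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} defines the model. Section \ref{sec:max} recalls a condition under which $\rho<1$ suffices for stability. The main theorem and its converse are in Section \ref{sec:insuff}. Section \ref{sec:work} treats workloads, and Section \ref{sec:summary} concludes. Two supplementary results are proved in Appendix \ref{app}.

\section{Related Literature}\label{sec:lit}

\paragraph{\emph{Routing errors.}}
The model, the critical values, and the statements that we reprove are due to Moyal and Perry \cite{MP}. Our descriptions of that paper, and its theorem numbers, refer to the 2019 preprint. Earlier, Moyal \cite{Moyal} studied the rule that sends a job to an idle server if possible, and otherwise to the $m$th smallest workload. He gave a sufficient condition for stability and proposed the splitting picture. He also conjectured that, under Markovian assumptions, the overflow rate of a loss system determines the exact threshold.

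\smallskip
\paragraph{\emph{JSQ and order-based policies.}}
The Lyapunov approach to the stability of JSQ goes back to Kingman \cite{Kingman}, and is extended in \cite[Theorem 1]{MP} to policies that favor short queues. Luo and Zubeldia \cite{LZ} obtain stability conditions for heterogeneous servers in discrete time. The policies in their framework see the queue lengths only through their ordering, so they do not include priority to idle servers.

\smallskip
\paragraph{\emph{Balance and drift arguments.}}
Our tools are classical. The equality of stationary flows across a cut is \cite[Lemma 1.4]{Kelly}, and its summed form is an elementary rate conservation law; see \cite{Miyazawa}. Quadratic Lyapunov functions with cross terms are also standard; see, e.g., \cite{KM}. Our contribution is to apply these tools to the minimum queue length.

\section{The Model}\label{sec:model}

After each event we number the servers in nondecreasing order of queue length, counting the job in service and breaking ties arbitrarily. The vector $Q(t)$ of queue lengths thus lies in $\mathcal X:=\{\bx\in\mathbb Z_+^s: x_1\le\dots\le x_s\}$. Let $r_i(\bx)$ be the probability that a job arriving in state $\bx$ is sent to server $i$.

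\begin{definition}[\cite{MP}]
Let $\bp=(p_1,\dots,p_s)$ be a probability vector. The \emph{$\bp$-allocation policy} has $r(\bx)=\bp$ for all $\bx$. Its \emph{non-idling} version has $r(\bx)=\bp$ if $x_1>0$, and $r(\bx)=\mathbf e_1$ if $x_1=0$.
\end{definition}

For $\bp_{p,2}:=(1-p,p,0,\dots,0)$, these two policies are called J2SQ$(p)$ and J2SQ$^\NI(p)$. In all cases $Q$ is a continuous-time Markov chain with generator
\[
\cL f(\bx)=\lambda\sum_{i=1}^s r_i(\bx)\bigl[f(\mathcal R(\bx+\mathbf e_i))-f(\bx)\bigr]
+\sum_{i:\,x_i>0}\bigl[f(\mathcal R(\bx-\mathbf e_i))-f(\bx)\bigr].
\]
Its total jump rate is at most $\lambda+s$.

\subsection{The Stability Regions}
The empty state $\mathbf 0$ is accessible from every state, so the states accessible from $\mathbf 0$ form the only closed class. (This class is smaller than $\mathcal X$ when $p_1=0$.) The system is \emph{stable} if $Q$ is positive recurrent on this class. It then has a stationary distribution, which gives positive mass to $\mathbf 0$.

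Let $\cS(\bp)$ and $\cS^\NI(\bp)$ be the sets of $\rho\in[0,1)$ for which the $\bp$-allocation policy and its non-idling version, respectively, are stable. A policy is \emph{maximal} if this set is $[0,1)$. The case $\rho=0$ is trivially stable, and we assume $\lambda>0$ from now on.

To prove stability we use Foster's criterion \cite[\S5.1]{Bremaud}, applied to the uniformized chain: the system is stable if some $V:\mathcal X\to\mathbb R_+$ satisfies $\cL V\le-1$ outside a finite set.

\section{Maximal Allocation Policies}\label{sec:max}

We first recall the positive result of \cite[Theorem 1 and Corollary 3]{MP}. The argument is theirs, written so as to cover both versions of the policy at once.

\begin{theorem}\label{th:max}
If $\sum_{i=k}^s p_i\le(s-k+1)/s$ for $k=1,\dots,s$, then $\cS(\bp)=\cS^\NI(\bp)=[0,1)$.
\end{theorem}

\begin{proof}
Let $U(\bx):=\frac12\sum_i x_i^2$ and $J(\bx):=\sum_i r_i(\bx)x_i$. Then
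\begin{equation}\label{eq:LU}
\cL U=\lambda J-N+\tfrac12(\lambda+n^+).
\end{equation}
With $x_0:=0$, summation by parts gives
\[
J(\bx)\le\sum_{i=1}^s p_ix_i=\sum_{k=1}^s(x_k-x_{k-1})\sum_{i=k}^s p_i
\le\sum_{k=1}^s(x_k-x_{k-1})\frac{s-k+1}s=\frac{N(\bx)}s .
\]
Hence $\cL U\le\frac12(\lambda+s)-(1-\rho)N$, and Foster's criterion applies if $\rho<1$.
\end{proof}

\section{Instability under the Condition $\rho<1$}\label{sec:insuff}

For $p>0$, the number $s\Vcr(p)$ is the only positive root of the polynomial $h(z):=pz^2-(s-1)(1+pz)$. Therefore, for all $p\in[0,1]$,
\begin{equation}\label{eq:equiv}
\rho<\Vcr(p)\quad\text{if and only if}\quad\frac{p\lambda^2}{1+p\lambda}<s-1 .
\end{equation}
Since $h(s)=ps-(s-1)$, we have $\Vcr(p)<1$ exactly when $p>1-1/s$.

Here is the main theorem. Its case $\bp=\bp_{p,2}$ is \cite[Theorem 2 and Corollary 5]{MP}.

\begin{theorem}\label{th:main}
Let $p\in[0,1]$, and let $\bp$ be any probability vector with $p_1=1-p$. Then $\cS^\NI(\bp)$ and $\cS(\bp)$ are both contained in $[0,\Vcr(p)\wedge1)$.
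\end{theorem}

The proof is in Section \ref{sec:proof}. The vector $\bp_{p,2}$ satisfies the hypothesis of Theorem \ref{th:max} when $p\le1-1/s$, so the two theorems recover the following dichotomy of \cite{MP}.

\begin{corollary}
Each of J2SQ$(p)$ and J2SQ$^\NI(p)$ is maximal exactly when $p\le1-1/s$.
\end{corollary}

\subsection{Joining the $m$th Shortest Queue}
Moyal and Perry also treat the vector $\bp=\mathbf e_m$. Let
\[
B(k,\lambda):=\frac{\lambda^k/k!}{\sum_{j=0}^k\lambda^j/j!},\qquad
\mathcal G(m):=\{\rho\in(0,1): s\rho\,B(m-1,s\rho)<s-m+1\},
\]
and $\Vcr(1,m):=\sup\mathcal G(m)$. The next statement contains \cite[Lemma 2 and Proposition 3]{MP}. We prove it in Appendix \ref{app:m}, again by flow balance. It is not needed for Theorem \ref{th:main}.

\begin{proposition}\label{prop:m}
If $2\le m\le s$ and $p_1=\dots=p_{m-1}=0$, then $\cS^\NI(\bp)\subseteq[0,\Vcr(1,m))$. Moreover, $\Vcr(1,m)<1$.
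\end{proposition}

\subsection{Flow Balance}\label{sec:flow}
We use the following textbook fact, which needs no moment assumption.

\begin{lemma}\label{lem:flow}
Suppose that the system is stable, and let $X$ have the stationary distribution. Let $g:\mathcal X\to\mathbb Z_+$ change by at most $1$ at each transition. Let $u(\bx)$ and $d(\bx)$ be the total rates of the transitions from $\bx$ that raise and lower $g$, respectively. Then $\E\,u(X)=\E\,d(X)$.
\end{lemma}

\begin{proof}
For $j\ge1$, add the global balance equations over the set $\{g<j\}$. Transitions within this set contribute the same amount to both sides, and this amount is finite because the rates are bounded. What remains is
\begin{equation}\label{eq:cut}
\E[u(X);\,g(X)=j-1]=\E[d(X);\,g(X)=j].
\end{equation}
Now sum over $j\ge1$, noting that $d=0$ where $g=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}

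\begin{proof}
Suppose that either version of the policy is stable. Let $X$ have the stationary distribution, and put $b:=\E\,\chi(X)=\mathbb P(X_1>0)$.

The total $N$ rises at rate $\lambda$ and falls at rate $n^+\le s-1+\chi$. This inequality is strict at the state $\mathbf 0$, which has positive probability. Lemma \ref{lem:flow} with $g=N$ gives
\begin{equation}\label{eq:total}
\lambda<s-1+b .
\end{equation}
In particular, $\rho<1$.

The minimum $M$ cannot rise unless a job is sent to server $1$, and it falls whenever server $1$ completes a job. Both statements hold whether or not there are ties. Since $r_1=1-p$ where $\chi=1$, the rates for $g=M$ satisfy
\begin{equation}\label{eq:rates}
u\le\lambda(1-p\chi),\qquad d\ge\chi .
\end{equation}
Lemma \ref{lem:flow} gives
\begin{equation}\label{eq:min}
b\le\lambda(1-pb),\qquad\text{that is,}\qquad b\le\frac{\lambda}{1+p\lambda}.
\end{equation}

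By \eqref{eq:total} and \eqref{eq:min},
\[
s-1>\lambda-\frac{\lambda}{1+p\lambda}=\frac{p\lambda^2}{1+p\lambda},
\]
which by \eqref{eq:equiv} means that $\rho<\Vcr(p)$.
\end{proof}

\begin{remark}
The same rate bounds give linear growth when $\rho>\Vcr(p)$. Put $f:=N-M/(1+p\lambda)$ and $\delta:=p\lambda^2/(1+p\lambda)-(s-1)>0$. From $\cL N\ge\lambda-(s-1)-\chi$ and \eqref{eq:rates} we get $\cL f\ge\delta$ in every state. The martingale $f(Q(t))-\int_0^t\cL f(Q(v))\,dv$ has bounded jumps occurring at a bounded rate, so it is $o(t)$ almost surely. Since $N\ge f$, it follows that $\liminf_{t\to\infty}N(Q(t))/t\ge\delta$ almost surely, from any initial state.
\end{remark}

\subsection{Sharpness of the Critical Value}
For J2SQ$^\NI(p)$, the bounds \eqref{eq:rates} also give the converse of Theorem \ref{th:main}. In \cite{MP} the converse is proved only for $p\le1-1/s$.

\begin{theorem}\label{th:sharp}
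For every $p\in[0,1]$, $\cS^\NI(\bp_{p,2})=[0,\Vcr(p)\wedge1)$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:main}, it suffices to prove stability when $\rho<\Vcr(p)\wedge1$. Put $D:=N-sM\ge(s-1)(x_2-x_1)\ge0$. Under J2SQ$^\NI(p)$ we have $J=M+p\chi\,(x_2-x_1)$, so \eqref{eq:LU} gives
\begin{equation}\label{eq:LU2}
\cL U\le(\lambda-s)M+\Bigl(\frac{p\lambda}{s-1}\chi-1\Bigr)D+\tfrac12(\lambda+s).
\end{equation}
To cancel the term containing $\chi$, let $H:=MN-\frac s2M^2\ge0$. Its increment at a transition is
\begin{equation}\label{eq:DH}
\Delta H=M\,\Delta N+D\,\Delta M+\bigl[\Delta M\,\Delta N-\tfrac s2(\Delta M)^2\bigr].
\end{equation}
The bracket is nonpositive, because $|\Delta N|=1$, $|\Delta M|\in\{0,1\}$ and $s\ge2$. Also $M\,\cL N=(\lambda-s)M$, because all servers are busy when $M>0$. Hence, by \eqref{eq:rates},
\begin{equation}\label{eq:LH}
\cL H\le(\lambda-s)M+\bigl(\lambda-(1+p\lambda)\chi\bigr)D .
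\end{equation}
Let
\[
\kappa:=\frac{p\lambda}{(s-1)(1+p\lambda)},\qquad V:=U+\kappa H,\qquad \epsilon:=(1-\rho)\wedge(1-\kappa\lambda).
\]
Then $\epsilon>0$ by \eqref{eq:equiv}. Adding $\kappa$ times \eqref{eq:LH} to \eqref{eq:LU2}, and using $N=sM+D$, we obtain
\[
\cL V\le\tfrac12(\lambda+s)-(1+\kappa)(s-\lambda)M-(1-\kappa\lambda)D\le\tfrac12(\lambda+s)-\epsilon N .
\]
Foster's criterion completes the proof.
\end{proof}

\section{Workload-Based Allocation Policies}\label{sec:work}

On the basis of simulations, Moyal and Perry conjectured that ranking the servers by workload instead of queue length leaves the stability region unchanged. We confirm this for the non-idling policy with allocation vector $\bp_{p,2}$.

Arrivals remain Poisson. The service times are now i.i.d.\ copies of a positive random variable $\sigma$ with mean $1$, independent of the arrival times and of the randomization used in routing. Let $W(t)$ be the ordered vector of workloads.

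\begin{definition}[\cite{MP}]
Under J2SW$^\NI(p)$, a job goes to an idle server if there is one. Failing that, it goes to the second-smallest workload with probability $p$ and to the smallest with probability $1-p$.
\end{definition}

Take $W(0)=\mathbf 0$, and let $T$ be the first time after the first arrival at which the system is empty. The process regenerates at $T$, and we call it \emph{stable} if $\E T<\infty$.

\begin{proposition}\label{prop:work}
Let $p\in[0,1]$. If J2SW$^\NI(p)$ is stable, then $\rho<\Vcr(p)\wedge1$. The converse holds if $\E\sigma^2<\infty$.
\end{proposition}

The proof is in Appendix \ref{app:work}. For $p=1$ the condition reads $\lambda B(1,\lambda)<s-1$. This is the threshold conjectured in \cite[\S3.4]{Moyal}, in the case of the second-smallest workload and Poisson arrivals.

\section{Summary}\label{sec:summary}

The instability theorem of Moyal and Perry follows from flow balance for the total number of jobs and for the minimum queue length. The first bounds from below the probability that all servers are busy, and the second bounds it from above. The two bounds are incompatible once $\rho\ge\Vcr(p)$.

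The condition $\rho<\Vcr(p)\wedge1$ is exact for J2SQ$^\NI(p)$. It is also exact for J2SW$^\NI(p)$ with Poisson arrivals and service times of finite variance. We have not determined the exact stability region of a general allocation vector.

\appendix
\section{Remaining Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:m}}\label{app:m}
Put $k:=m-1$, and let $\eta$ be the probability distribution on $\{0,\dots,k\}$ with $\eta_j$ proportional to $\lambda^j/j!$. Since $j\eta_j=\lambda\eta_{j-1}$, its mean is $\lambda(1-B(k,\lambda))$.

Suppose that the system is stable, and let $X$ have the stationary distribution. Every job joins an idle server or a server numbered above $k$, so the property $x_k\le1$ is preserved by all transitions. Thus $X_k\le1$ almost surely.

Let $g(\bx):=x_1+\dots+x_k$, which changes by at most $1$ at each transition and rises at rate at most $\lambda$. If $x_k\le1$, exactly $g(\bx)$ of the first $k$ servers are busy, and a departure from any of them lowers $g$. With $\nu_j:=\mathbb P(g(X)=j)$, equation \eqref{eq:cut} therefore gives
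\[
j\nu_j\le\lambda\nu_{j-1},\qquad 1\le j\le k .
\]
Hence $\nu_j/\eta_j$ is nonincreasing in $j$, and so has nonpositive covariance with $j$ under $\eta$. This says that $\E\,g(X)\le\lambda(1-B(k,\lambda))$. Next, $n^+\le s-k+g$, with strict inequality at $\mathbf 0$. Lemma \ref{lem:flow} applied to $N$ yields
\[
\lambda=\E\,n^+(X)<s-k+\lambda\bigl(1-B(k,\lambda)\bigr).
\]
Thus $\rho\in\mathcal G(m)$. This set is open, so $\rho<\Vcr(1,m)$.

Finally, the mean of $\eta$ is less than $k$. For $\lambda=s$ this gives $sB(k,s)>s-k$. By continuity, $\mathcal G(m)$ misses a neighborhood of $1$, so $\Vcr(1,m)<1$. \qed

\subsection{Proof of Proposition \ref{prop:work}}\label{app:work}
Between arrivals, $N(W)$ and $M(W)$ decrease at speeds $n^+(W)$ and $\chi(W)$. A job of size $\sigma$ sent to server $i$ causes the jumps
\begin{equation}\label{eq:jumps}
\Delta N=\sigma,\qquad 0\le\Delta M\le\sigma\,\mathbf 1\{i=1\}.
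\end{equation}
Given the past, $i=1$ with probability $1-p\chi$, independently of $\sigma$.

\smallskip
\emph{Necessity.} Suppose that $\E T<\infty$, and put $b:=\E\int_0^T\chi(W(t))\,dt\,/\,\E T$. Both $N(W)$ and $M(W)$ vanish at times $0$ and $T$. For each of them, the sum of the jumps on $[0,T]$ therefore equals the total decrease. Taking expectations, by \eqref{eq:jumps} and the compensation formula for the Poisson process,
\[
\lambda\,\E T=\E\int_0^T n^+(W(t))\,dt<(s-1+b)\,\E T,\qquad b\,\E T\le\lambda(1-pb)\,\E T .
\]
The first inequality is strict because the system is empty until the first arrival. These are \eqref{eq:total} and \eqref{eq:min}, so $\rho<\Vcr(p)\wedge1$.

\smallskip
\emph{Sufficiency.} Suppose that $\rho<\Vcr(p)\wedge1$ and $\E\sigma^2<\infty$. Let $\mathcal A$ be the generator of $W$, and keep the notation of the proof of Theorem \ref{th:sharp}. Then $\mathcal AU=\lambda J-N+\frac\lambda2\E\sigma^2$. Between arrivals $H$ has derivative $-sM-\chi D$. At an arrival, the bracket in \eqref{eq:DH} is at most $\sigma^2$. By \eqref{eq:jumps}, the bounds \eqref{eq:LU2} and \eqref{eq:LH} thus hold for $\mathcal A$ up to additive constants. Hence $\mathcal AV\le C-\epsilon N$ for some $C\in(0,\infty)$.

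We have $0\le V\le(\frac12+\kappa)N^2$. On $[0,t]$, the process $N(W)$ is bounded by the work that arrives in that interval, which is square integrable. Dynkin's formula therefore applies and gives
\[
0\le\E\,V(W(t))\le Ct-\epsilon\int_0^t\E\,N(W(v))\,dv .
\]
With $K:=2C/\epsilon$, Markov's inequality yields $\int_0^t\mathbb P(N(W(v))\le K)\,dv\ge t/2$. If $N(W(v))\le K$ and no job arrives in $(v,v+K]$, then $W(v+K)=\mathbf 0$. Consequently,
\begin{equation}\label{eq:empty}
\int_0^{t+K}\mathbb P(W(v)=\mathbf 0)\,dv\ge e^{-\lambda K}\,t/2 .
\end{equation}
Each regeneration cycle starts with its only empty period, whose mean is $1/\lambda$. The left side of \eqref{eq:empty} is thus at most $1/\lambda$ times the expected number of cycles begun by time $t+K$. If $\E T=\infty$, that expectation is $o(t)$ by the elementary renewal theorem, contradicting \eqref{eq:empty}. \qed

\end{document}
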